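# EXPONENTIAL TAILS OF FORECAST HORIZONS FOR MARKOV DECISION PROCESSES WITH I.I.D. DATA FROM A FINITE ALGEBRAIC SET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A nonhomogeneous infinite horizon Markov decision process (MDP) is well-posed if finitely many periods of its data determine an optimal first policy. We ask what proportion of the $n$-period forecasts fail to do so. Let the states, the decisions and the possible period forecasts be finite in number, and let the data and the discount factor be algebraic (for example, rational). We prove that this proportion decays exponentially in $n$. More generally, if the period forecasts are independent and identically distributed, and each has positive probability, then the horizon that determines the whole set of optimal first policies has an exponential tail. Hence the ill-posed forecasts have less than full Hausdorff dimension. No uniqueness, monotonicity or genericity is assumed, and ties may have positive probability. The proof uses heights of affine subspaces and the multiplicative ergodic theorem over local fields. We apply the result to asset selling with dependent offers.

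*Mathematics Subject Classification.* Primary 90C40. Secondary 37H15, 11G50.

*Key words and phrases.* Nonhomogeneous Markov decision process, forecast horizon, well-posed problem, stationary measure, height.

## 1. Introduction and Preliminaries

A planner facing time-varying data can act optimally only if some finite forecast settles the first decision. The length of such a forecast is a *forecast horizon*. Cheevaprawatdomrong, Schochetman, Smith and Garcia (2007), hereafter CSSG, call a problem *well-posed* when it has one. They exhibit an asset selling problem which is not well-posed, and they solve all well-posed problems in a monotone class. This leaves open how much of a problem class is well-posed, and how much data a typical member needs.

We answer both questions for classes generated by finitely many period forecasts, when the data and the discount factor are algebraic. Draw the period forecasts independently from a fixed distribution of full support, and let $N$ be the number of periods needed to determine the set of optimal first policies. We show (Theorem 6.5) that
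$$\mathbb P(N>n)\le C\lambda^n\qquad\text{for some }C<\infty,\ \lambda<1.$$
The exponential order is exact as soon as the class contains one ill-posed problem. Our constants are not effective, and we do not treat transcendental data.

The classical existence theorems for forecast horizons assume a unique optimal first decision (see Bès and Sethi (1988)). Hopp (1989) and Bean et al (1992) give stopping rules. Federgruen and Tzur (1995) detect minimal horizons in dynamic programs with a single indicator of the future, and Lortz et al (2015) characterize solvability. These results concern a given forecast. They do not bound the proportion of unsettled forecasts, and with discrete data uniqueness can fail with positive probability.

Our question amounts to one about the law of the optimal value vector, which is the stationary measure of a random composition of Bellman operators. We need this law to put little mass near the hyperplanes on which decisions change. Hölder bounds for stationary measures were proved by Guivarc'h (1990) for products of invertible matrices and by Feng and Lau (2009) for similarities. The most general result we know is that of Gorodetski et al (2022), which bounds the mass of balls for random bi-Lipschitz homeomorphisms. Bellman operators lie outside these results. They can collapse and fold the space, and an $n$-fold composition can have exponentially many affine pieces. Theorem 6.4 gives a Hölder bound near hyperplanes in this setting.

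Several of our tools have precedents. Our word of minimal dimension resembles the memory loss patterns of Mairesse (1997). The minimal subspace argument in Lemma 4.1 goes back to Furstenberg (1963), and heights of subspaces to Schmidt (1967). Brofferio (2006) studies random rational affine maps at all places simultaneously. Kleinbock et al (2004) derive Diophantine properties of a measure from its decay near hyperplanes; we argue in the opposite direction.

Section 2 gives the model. In section 3, we replace the Bellman operators by a stationary sequence of invertible affine maps. Section 4 shows that the heights of subspaces moved by these maps are predictable. In section 5, we deduce that optimal values are rarely close to subspaces of small height. Section 6 contains the main theorem, and section 7 an application.

### An Asset Selling Class with Frequent Ties

An asset receives an offer in $\{0,\dots,12\}$ each period, and the discount factor is $2/3$. Rejecting an offer incurs a holding cost. There are four period forecasts. In forecast $e\in\{-1,0,1\}$, the holding cost is $1.05-0.15e$, and the next offer is $12$ with probability $1/4$ and $0$ otherwise. In forecast $*$, the holding cost is $6$ and the next offer is $12$.

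Write the value of rejecting in period $n$ as $1.9+0.3y_n$. The optimality equations give $y_n=(e_n+y_{n+1})/2$ under forecast $e_n$, and $y_n=1/3$ under $*$. Thus $y_n$ ranges over $[-1,1]$, and only the offer $2$ is in doubt. Accepting and rejecting it are tied when $y_n=1/3$. If the four forecasts are equally likely, a first period tie has probability at least $1/4$.

A prefix containing $*$ determines $y_1$. For a prefix $e_1,\dots,e_n$ we have
$$y_1-\tfrac13=2^{-n}(y_{n+1}-z_n),\qquad z_0=\tfrac13,\quad z_n=2z_{n-1}-e_n,$$
so the decision is unsettled exactly when $|z_n|<1$. From $|z|=1/3$ there are two unsettled continuations, with $|z|=1/3$ and $|z|=2/3$. From $|z|=2/3$ there is one, with $|z|=1/3$. The unsettled prefixes are therefore counted by the Fibonacci numbers. This class has frequent ties and uncountably many ill-posed members, yet an exponentially small proportion of its $4^n$ prefixes are unsettled.

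## 2. Problem Formulation and Assumptions

The state space is $S=\{1,\dots,s\}$. State $i$ has a finite nonempty decision set $D_i$, and $D=\prod_iD_i$ is the set of policies. A *period forecast* $a$ specifies a reward and a transition distribution for each state and decision. It thereby assigns to $d\in D$ a reward vector $\rho_a(d)$ and a stochastic matrix $P_a(d)$. Let $F$ be the set of admissible period forecasts, $\Phi=F^\infty$ the class of forecasts, and $0<\alpha<1$ the discount factor.

**Assumption 1.** The set $F$ is finite. The discount factor, the rewards and the transition probabilities are algebraic numbers.

Let $\mathbb K\subset\mathbb R$ be the number field they generate.

**Assumption 2.** The terms of the forecast $\theta=(\theta_1,\theta_2,\dots)$ are independent and identically distributed, and every element of $F$ has positive probability.

For $x\in\mathbb R^s$ put
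$$L_{a,d}(x)=\rho_a(d)+\alpha P_a(d)x,\qquad T_ax=\max_{d\in D}L_{a,d}(x).$$
The maximum is componentwise and is attained by a single policy. Both maps are $\alpha$-Lipschitz in the supremum norm, which we use for all distances. Write $\theta^{(n)}=(\theta_n,\theta_{n+1},\dots)$. The optimal value vector $v(\theta)$ is continuous in $\theta$ and satisfies $v(\theta)=T_{\theta_1}v(\theta^{(2)})$. The set of optimal first policies is
$$\Omega_1(\theta)=\{d\in D: L_{\theta_1,d}(v(\theta^{(2)}))=v(\theta)\}.$$

Let $\Phi^n(\theta)$ be the set of forecasts that agree with $\theta$ in the first $n$ periods.

**Definition (forecast horizon).** Following CSSG, $n$ is a *forecast horizon* for $\theta$ if $\bigcap_{\theta'\in\Phi^n(\theta)}\Omega_1(\theta')\ne\emptyset$. We call $\theta$ *well-posed* if it has a forecast horizon, and *ill-posed* otherwise.

We let $N(\theta)\le\infty$ be the least $n$ for which $\Omega_1$ is constant on $\Phi^n(\theta)$. When finite, $N(\theta)$ is a forecast horizon.

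## 3. Reduction to Invertible Affine Maps

Assumptions 1 and 2 are in force from now on. A *word* is a finite sequence $w=a_1\cdots a_n$ in $F$, of length $|w|=n$. Put $T_w=T_{a_1}\circ\cdots\circ T_{a_n}$, $V=v(\Phi)$ and $V_w=T_wV$. Fix $R\ge\max(1,\operatorname{diam}V)$.

A *branch* of $w$ is a sequence of policies $d_1,\dots,d_n$, together with the map $f=L_{a_1,d_1}\circ\cdots\circ L_{a_n,d_n}$. It is *active* at $x$ if each $d_i$ attains the maximum defining $T_{a_i}$ at the point $T_{a_{i+1}\cdots a_n}x$. In that case $f(x)=T_wx$.

Choose a nonempty word $u$ for which the affine hull $A$ of $V_u$ has the least possible dimension $r$. By minimality,
$$\operatorname{aff}V_w=A\quad\text{for every word }w\text{ beginning with }u.\tag{3.1}$$
The value $v^*$ of a fixed homogeneous forecast is the fixed point of some $L_{a,d}$, so it lies in $\mathbb K^s$. The points $T_{uw}v^*\in\mathbb K^s$ are dense in $V_u$. Hence $A$ is defined over $\mathbb K$.

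**3.1 Lemma.** *Let $w$ begin with $u$.*

*(i) $V_w$ is not contained in a finite union of proper affine subspaces of $A$.*

*(ii) For each $x\in V_u$, some branch of $w$ is active at $x$ and maps $A$ bijectively onto $A$.*

**Proof.** If finitely many closed sets cover $\Phi$, the union of their interiors is dense. So if (i) failed, one of the subspaces would contain some $V_{ww'}$, contrary to (3.1).

For (ii), cover $\Phi$ by the closed sets $C_f=\{\theta:f\text{ is active at }v(u\theta)\}$. Those with nonempty interior have a closed dense union, so they still cover $\Phi$. Thus some $f$ is active both at $x$ and throughout some $V_{uw'}$. By (3.1), $f(A)=\operatorname{aff}V_{wuw'}=A$. $\square$

For a word $w=a_1\cdots a_n$, consider the components of all maps $(L_{a_i,d}-L_{a_i,d'})\circ g$, where $d,d'\in D$ and $g$ is a branch of $a_{i+1}\cdots a_n$. Let $\mathcal H(w)$ consist of the zero sets in $A$ of those components that are not constant on $A$. If a segment $[x,y]\subset A$ meets none of these hyperplanes, then each component has the same sign at $x$ and $y$. Backward induction on $i$ gives
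$$[x,y]\text{ meets no member of }\mathcal H(w)\ \Longrightarrow\ \text{the same branches of }w\text{ are active at }x\text{ and }y.\tag{3.2}$$

Cut $\theta$ into consecutive pieces of length $|u|$. A *block* is a piece equal to $u$, together with the pieces that follow it before the next piece equal to $u$. Almost surely $\theta=w_0\omega_1\omega_2\cdots$, where $w_0$ precedes the first block. These words are independent, the blocks $\omega_i$ are identically distributed, and all the lengths have exponential tails. Extend the blocks to an i.i.d. sequence $(\omega_i)_{i\in\mathbb Z}$, and set
$$x_i=v(\omega_{i+1}\omega_{i+2}\cdots)\in V_u,\qquad V_{i,k}=T_{\omega_{i+1}\cdots\omega_k}V_u\quad(i\le k).$$
Given $\omega_{i+1},\dots,\omega_k$, the law of $x_i$ has support $V_{i,k}$, a set of diameter at most $R\alpha^{k-i}$.

Let $f_i$ be the restriction to $A$ of the first branch of $\omega_i$, in a fixed ordering, that satisfies Lemma 3.1(ii) at $x_i$. The sequence $(f_i)$ is stationary and ergodic, though generally not independent. Put $M_{i,k}=f_{i+1}\circ\cdots\circ f_k$, so that $x_i=M_{i,k}x_k$.

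If $r=0$, every $\mathcal H(w)$ is empty and the reader may go directly to the stopping rule in section 6. Until then we assume $r\ge1$. We identify $A$ with $\mathbb R^r$ using $r$ of the coordinates, but keep the distance inherited from $\mathbb R^s$. Let $\hat f_i\in GL_{r+1}(\mathbb K)$ be the matrix sending $(x,1)$ to $(f_i(x),1)$.

We recall the definition of height (Bombieri and Gubler (2006), Chapter 1 and section 2.8). For each place $\mathfrak p$ of $\mathbb K$, let $|\cdot|_{\mathfrak p}$ extend the usual real or $p$-adic absolute value of $\mathbb Q$. Let $\|\cdot\|_{\mathfrak p}$ be the associated maximum norm, and let $n_{\mathfrak p}$ be the local degree divided by $[\mathbb K:\mathbb Q]$. The height of a nonzero vector over $\mathbb K$ is
$$h(b)=\sum_{\mathfrak p}n_{\mathfrak p}\log\|b\|_{\mathfrak p},$$
and the height of $\xi\in\mathbb K$ is that of $(1,\xi)$. We use three standard facts:

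- The product formula: $\sum_{\mathfrak p} n_{\mathfrak p}\log|\xi|_{\mathfrak p}=0$ for $\xi\neq0$.
- Liouville's inequality: $\big|\log|\xi|\big|\le[\mathbb K:\mathbb Q]\,h(\xi)$ for $\xi\ne0$.
- Northcott's theorem: a projective space over $\mathbb K$ has finitely many points of bounded height.

A *flat* is a nonempty affine subspace $B\subset A$ defined over $\mathbb K$. If $\dim B=j$, the span of $B\times\{1\}$ has a Plücker vector $b\in\bigwedge^{j+1}\mathbb K^{r+1}$. We put $h(B)=h(b)$.

**3.2 Lemma.** *There is an integer $\kappa\ge1$ such that the following hold, with $c_i=\kappa|\omega_i|$.*

*(i) A word $w$ has at most $e^{\kappa|w|}$ branches. The set $\mathcal H(w)$ consists of at most $e^{\kappa|w|}$ flats, each of height at most $\kappa|w|$.*

*(ii) We have $\sum_{\mathfrak p}n_{\mathfrak p}\big|\log|\det\hat f_i|_{\mathfrak p}\big|\le c_i$, and $\log\|\hat f_i^{\pm1}\|_{\mathfrak p}\le c_i$ at every place. Outside a fixed finite set $\Sigma_0$ of places, containing the archimedean ones, the entries of $\hat f_i$ have absolute value at most $1$.*

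*(iii) For all flats $B$ and all $x,y\in A$,*
$$|h(f_iB)-h(B)|\le c_i,\qquad e^{-c_i}\|x-y\|\le\|f_ix-f_iy\|\le\alpha\|x-y\|.$$

*(iv) Let $H\ge1$ and $Q>\kappa H$. Suppose $x\in A$ is within $e^{-Q}$ of two different flats of dimension at most $j$ and height at most $H$. Then $x$ is within $e^{-Q+\kappa H}$ of a flat of dimension at most $j-1$ and height at most $\kappa H$.*

**Proof.** The counts in (i) are immediate. There is a positive integer $q$ such that each coefficient of a branch of $w$, multiplied by $q^{|w|}$, is an algebraic integer whose conjugates have modulus at most $e^{O(|w|)}$. After enlarging $q$, the same holds for the coefficients of the equations defining $\mathcal H(w)$ and, when $w=\omega_i$, for all minors of $\hat f_i$. This gives (i). The product formula gives the determinant bound in (ii). Cramer's rule then gives $\sum_{\mathfrak p}n_{\mathfrak p}\log^+\|\hat f_i^{\pm1}\|_{\mathfrak p}=O(|\omega_i|)$, and the rest of (ii) and (iii) follows.

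For (iv), each of the two flats is defined by at most $r$ affine equations whose coefficients are, up to sign, ratios of Plücker coordinates. At $x$, each equation holds with error at most $e^{-Q+O(H)}$. From the combined system choose a maximal subsystem with independent linear parts. Its solution set $B''$ has height $O(H)$. By Cramer's rule and Liouville's inequality, $B''$ is within $e^{-Q+O(H)}$ of $x$.

The affine function in each remaining equation is constant on $B''$. This constant has height $O(H)$ and modulus at most $e^{-Q+O(H)}$, so it vanishes if $\kappa$ is large. Thus $B''$ is the intersection of the two flats, and it is a proper subspace of at least one of them. $\square$

We fix two more constants. Choose an integer $\gamma>\mathbb Ec_1$. Since $c_1$ has an exponential tail, there is $\beta>0$ with
$$\mathbb P(c_1+\dots+c_n>\gamma n)\le e^{-\beta n}\qquad(n\ge1).\tag{3.3}$$
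Choose an integer $\tau\ge1$ such that, for all integers $Q\ge1$,
$$\operatorname{diam}V_{i,i+\tau Q}\le e^{-Q-1}.\tag{3.4}$$
A flat within $e^{-Q-1}$ of one point of this set is then within $e^{-Q}$ of all its points. A flat within $e^{-Q}$ of one point is within $e^{-Q+1}$ of all of them.

## 4. Predictability of Heights

We now fix the future $\omega^+=(\omega_1,\omega_2,\dots)$ and move a flat through the earlier blocks. We show that a height bound which holds with probability bounded away from zero almost holds on one fixed event, however many blocks are traversed.

**4.1 Lemma.** *Let $\pi$ be a random linear form on a finite-dimensional space over a local field, and let $\eta>0$. There are a constant $C$ and finitely many disjoint events $G_i$, of total probability at least $1-\eta$, with the following property. For every vector $b$ there are numbers $\nu_i\ge0$ and an event $X_b$ of probability at most $\eta$ such that*
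$$|\pi(b)|\le C\nu_i\ \text{ on }G_i,\qquad|\pi(b)|\ge\nu_i/C\ \text{ on }G_i\setminus X_b.$$

**Proof.** We select subspaces $W$ of the dual space in order of increasing dimension. Let $G_W$ be the event that $\pi$ lies in $W$ but in no selected subspace of smaller dimension. Select $W$ if $G_W$ has positive probability. On $G_W$, the form $\pi$ lies in any given proper subspace of $W$ with probability zero. Hence the selected events are disjoint up to null sets and countable in number. They exhaust the probability space up to a null set.

For each selected $W\ne\{0\}$,
$$\sup_\ell\ \mathbb P\big(G_W\cap\{|\ell(\pi)|\le t\}\big)\to0\quad\text{as }t\to0,$$
where $\ell$ ranges over the linear forms of norm one on $W$. Otherwise, compactness and the reverse Fatou lemma would give such an $\ell$ with $\mathbb P(G_W\cap\{\ell(\pi)=0\})>0$.

Keep finitely many of the $G_W$, make them disjoint, and restrict them so that $\pi$ is bounded, losing probability at most $\eta$ in all. Given $b$, let $\nu_W$ be the norm of the linear form $\pi'\mapsto\pi'(b)$ on $W$. Both inequalities then hold for a large $C$ independent of $b$. $\square$

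Write $\mathbb P^+$ for probability conditional on $\omega^+$, and $M_k=M_{-k,0}$.

**4.2 Theorem.** *For almost every $\omega^+$ the following holds. Let $k_t\to\infty$, and let flats $B_t$ and numbers $y_t$ satisfy*
$$\mathbb P^+\big(h(M_{k_t}B_t)\le y_t\big)\ge c>0\quad\text{for all }t.$$
*Then for each $\varepsilon>0$ there is an event $G$ with $\mathbb P^+(G)>0$ such that, for infinitely many $t$,*
$$h(M_{k_t}B_t)\le y_t+\varepsilon k_t\quad\text{everywhere on }G.$$

**Proof.** We may assume that the $B_t$ have a common dimension $j$. Let $b_t$ be their Plücker vectors, and let $\Lambda_k$ be the $(j+1)$-th exterior power of $\hat M_k=\hat f_{-k+1}\cdots\hat f_0$.

We use the multiplicative ergodic theorem over local fields (Raghunathan (1979)). It concerns the left products $\Lambda_k$ of a stationary ergodic sequence of invertible matrices whose norms and inverse norms have integrable logarithms. It provides constants $\chi_l$ and a measurable random basis $(e_l)$ such that, almost surely,
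$$k^{-1}\log\|\Lambda_ke_l\|\to\chi_l,\qquad k^{-1}\log|\det\Lambda_k|\to\sum_l\chi_l.$$
By Lemma 3.2(ii), it applies at every place $\mathfrak p$. If $(\pi_{\mathfrak p,l})$ is the dual basis, then
$$\sup_{b\ne0}\Big|\log\|\Lambda_kb\|_{\mathfrak p}-\max_l\big(\chi_{\mathfrak p,l}\,k+\log|\pi_{\mathfrak p,l}(b)|_{\mathfrak p}\big)\Big|=o(k).\tag{4.1}$$
The upper bound on $\|\Lambda_kb\|_{\mathfrak p}$ is the triangle inequality. For the lower bound, replace $\Lambda_ke_l$ by $\Lambda_kb$ in the determinant of the image basis. This multiplies the determinant by $\pi_{\mathfrak p,l}(b)$, and a determinant is at most a constant times the product of the norms of its columns.

For $\mathfrak p\notin\Sigma_0$, integrality and Cramer's rule give
$$|\det\hat M_k|_{\mathfrak p}^{\,r+1}\,\|b\|_{\mathfrak p}\le\|\Lambda_kb\|_{\mathfrak p}\le\|b\|_{\mathfrak p}.$$
By Lemma 3.2(ii) and dominated convergence, there is a finite $\Sigma\supset\Sigma_0$ with
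$$(r+1)\,\mathbb E\sum_{\mathfrak p\notin\Sigma}n_{\mathfrak p}\big|\log|\det\hat f_0|_{\mathfrak p}\big|<\varepsilon/2.$$
By Birkhoff's theorem, almost surely, for all large $k$ and all nonzero $b$ over $\mathbb K$,
$$0\le\sum_{\mathfrak p\notin\Sigma}n_{\mathfrak p}\big(\log\|b\|_{\mathfrak p}-\log\|\Lambda_kb\|_{\mathfrak p}\big)\le\varepsilon k/2.\tag{4.2}$$
There are only countably many choices of $j$, $\mathfrak p$ and $\Sigma$. So for almost every $\omega^+$, all the limits used above hold $\mathbb P^+$-almost surely. Fix such an $\omega^+$.

By Egorov's theorem, there is an event $G_0$ with $\mathbb P^+(G_0)\ge1-c/4$ on which (4.2), and (4.1) for $\mathfrak p\in\Sigma$, hold uniformly. Apply Lemma 4.1, under $\mathbb P^+$, to each of the finitely many forms $\pi_{\mathfrak p,l}$ with $\mathfrak p\in\Sigma$. Take $\eta$ so small that $2\eta$ times the number of forms is at most $c/2$. Intersect the resulting families of events with one another and with $G_0$, and discard null intersections. This leaves finitely many cells, which do not depend on $t$.

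For each $t$, some sample point satisfies $h(M_{k_t}B_t)\le y_t$, lies in a cell, and avoids all the exceptional events $X_{b_t}$. One cell $G$ occurs for infinitely many $t$. At any point of $G$, each $|\pi_{\mathfrak p,l}(b_t)|_{\mathfrak p}$ is at most a fixed constant times its value at that sample point. By (4.1), the places in $\Sigma$ therefore contribute at most $o(k_t)$ more to the height than they do at the sample point. By (4.2), the other places contribute at most $\varepsilon k_t/2$ more. $\square$

## 5. Approximation of Optimal Values by Flats

Fix $j$. An *$(H,Q)$-flat at $x$* is a flat of dimension at most $j$ and height at most $H$ that lies within $e^{-Q}$ of $x$. Let $a_j(H,Q)$ be the probability that there is one at $x_0$. Throughout, $m$ denotes a positive integer.

**5.1 Theorem.** *For each $j<r$ there is a positive integer $C_j$ such that $a_j(m,C_jm)\to0$ as $m\to\infty$.*

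We argue by induction. The case $j=-1$ is trivial, since $a_{-1}=0$. For the rest of this section, let $0\le j<r$ and assume the theorem for $j-1$.

**5.2 Lemma.** *There is a positive integer $U$ such that, with probability tending to one as $m\to\infty$, none of $x_0,\dots,x_m$ has two different $(m,Um)$-flats.*

**Proof.** Take $U=\kappa+C_{j-1}(\kappa+\gamma)$. If $x_i$ has two such flats, Lemma 3.2(iv) gives a flat of dimension at most $j-1$ and height at most $\kappa m$ within $e^{-(U-\kappa)m}$ of $x_i$. Apply $M_{0,i}$ to it. By Lemma 3.2(iii) and (3.3), the probability of failure is at most
$$e^{-\beta m}+a_{j-1}\big((\kappa+\gamma)m,(U-\kappa)m\big)\to0.\qquad\square$$

The next lemma is a zero-one law for good approximation.

**5.3 Lemma.** *There is a positive integer $C^*$ with the following property. If $m_t\to\infty$ and $\inf_ta_j(m_t,C^*m_t)>0$, then $a_j(2m_t,Jm_t)\to1$ for every $J$.*

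**Proof.** Put
$$J_1=U(2+\gamma),\qquad J_2=2\tau J_1,\qquad H=1+\gamma J_2,\qquad C^*=\gamma J_2+UH,$$
and write $m=m_t$, $k=J_2m$. We first treat $J=J_1$. Every subsequence satisfies the hypothesis, so it suffices to obtain the conclusion along one subsequence.

Let $B_t$ be the $(Hm,UHm)$-flat at $x_0$, whenever there is exactly one. It depends only on $\omega^+$. By the hypothesis, (3.3) and Lemma 5.2, the following hold together with probability bounded away from zero for large $t$:

- there is an $(m,C^*m)$-flat $B'$ at $x_{-k}$;
- $c_{-k+1}+\dots+c_0\le\gamma k$;
- there is at most one $(Hm,UHm)$-flat at $x_0$.

In that case Lemma 3.2(iii) gives $M_k^{-1}B'=B_t$, so $h(M_kB_t)\le m$.

By the reverse Fatou lemma, we can fix an $\omega^+$ to which Theorem 4.2 applies, and a subsequence along which $B_t$ exists and $\mathbb P^+(h(M_kB_t)\le m)$ is bounded away from zero. Apply that theorem with $\varepsilon=1/J_2$, and pass to a further subsequence. Since $UH>J_1$, we obtain a fixed event $G$, with $\mathbb P^+(G)>0$, on which $M_kB_t$ is a $(2m,J_1m+1)$-flat at $x_{-k}$.

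Let $E_t$ be the event that some point of $V_{-k,-k/2}$ has a $(2m,J_1m+1)$-flat. It contains $G$ and depends only on $\omega_{-k+1},\dots,\omega_{-k/2}$. On the other hand, $G$ can be approximated in probability by events depending on finitely many of $\omega_0,\omega_{-1},\dots$. Therefore
$$\mathbb P^+(G)=\mathbb P^+(G\cap E_t)=\mathbb P^+(G)\,\mathbb P(E_t)+o(1).$$
So $\mathbb P(E_t)\to1$, and (3.4) gives $a_j(2m,J_1m)\to1$.

Now fix $n$. With probability tending to one, the following hold for all $0\le l\le n$. There is a $(2m,J_1m)$-flat $B^l$ at $x_{lm}$, it is the only $((2+\gamma)m,J_1m)$-flat there, and $c_{lm+1}+\dots+c_{(l+1)m}\le\gamma m$. These conditions force $B^l=M_{lm,(l+1)m}B^{l+1}$ for $l<n$. Hence $B^0=M_{0,nm}B^n$ and $\operatorname{dist}(x_0,B^0)\le\alpha^{nm}$. Since $n$ is arbitrary, the lemma follows. $\square$

**5.4 Corollary.** *Either $a_j(m,C^*m)\to0$, or $a_j(m,Jm)\to1$ for every $J$.*

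**Proof.** Suppose the first alternative fails. By Lemma 5.3, $a_j(m,C^*m)\ge1/2$ for infinitely many $m$. For all large $m$, this inequality implies the same inequality for $2m$, since a sequence of exceptions would contradict Lemma 5.3. It therefore holds along some sequence $m_t=2^tm_0$, and so $a_j(2m_t,4Jm_t)\to1$. For $2m_t\le m<4m_t$ we have $a_j(m,Jm)\ge a_j(2m_t,4Jm_t)$. $\square$

**Proof of Theorem 5.1.** We must exclude the second alternative, so suppose it holds. We will show that a departure of $x_i$ from its approximating flat can be followed through so many earlier blocks that too many departures would have to coexist.

Put $J=2U+1$. Call $x$ *$m$-regular* if it has an $(m,Jm)$-flat and no other $(2m,Jm)$-flat, and call this the flat of $x$. Uniqueness gives two rules.

(a) If $x_i$ and $x_{i-1}$ are $m$-regular and $c_i\le m$, then $f_i$ maps the flat of $x_i$ to that of $x_{i-1}$.

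(b) If $x$ is both $m$-regular and $2m$-regular, its two flats coincide.

Let $m_t=2^t$ and $n_t=2\tau Jm_t$. Let $E_t$ be the event that

- every point of $V_{i,i+\tau Jm_t}$ is $m_t$-regular, for all $-2n_t\le i\le-n_t$; and
- $c_i\le m_t$ for all $-2n_t<i\le-n_t/2$.

We claim that $\mathbb P(E_t)\to1$. Cover $[-2n_t,-n_t]$ by a grid of spacing $\lfloor m_t/(2\gamma)\rfloor$, which has a bounded number of points. With probability tending to one, there is an $(m_t/2,Jm_t+1)$-flat at $x_i$ for every grid point $i$. Moving these flats by the maps $f_i$ and using (3.3), we get an $(m_t,Jm_t+1)$-flat at every $x_i$ in the range. By Lemma 5.2, with probability tending to one, none of these $x_i$ has two $(2m_t,Jm_t-1)$-flats. Now (3.4) gives the first condition. The exponential tail of $c_i$ gives the second.

Choose $t_0$ with $\mathbb P(E_t)\ge13/16$ for $t\ge t_0$. Put $q_t=\mathbb P(E_{t_0}\cap\dots\cap E_t)$, with $q_t=1$ for $t<t_0$. The event $E_t$ depends only on the blocks with indices in $(-2n_t,-n_t/2]$, so it is independent of $E_{t_0}\cap\dots\cap E_{t-2}$. Thus $q_t\ge q_{t-1}-\frac3{16}q_{t-2}$, and induction yields
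$$q_t\ge\tfrac34\,q_{t-1}.\tag{5.1}$$

Write $n=n_{t_0}$. Let $Y$ be the union of the flats of dimension at most $j$ and height at most $m_{t_0}$. By Northcott's theorem and because $j<r$, this is a finite union of proper subspaces of $A$. On $E_{t_0}$ the blocks $\omega_{-n+1},\dots,\omega_{-n/2}$ take finitely many values. Given any of these values, Lemma 3.1(i) shows that $x_{-n}\notin Y$ with positive probability. Hence there is $0<\delta<1$ such that
$$\mathbb P\big(\operatorname{dist}(x_{-n},Y)\ge\delta\ \big|\ \omega_i,\ i\le-n/2\big)\ge\delta\quad\text{on }E_{t_0}.$$
So with probability at least $\delta q_t$, the events $E_{t_0},\dots,E_t$ all occur and the flat $B$ of $x_{-n}$ satisfies $\delta\le\operatorname{dist}(x_{-n},B)\le1$. By (a) and (b), the flat of $x_{-l}$ is then $M_{-l,-n}B$ for every $n_t\le l\le2n_t$.

Fix $t$. When $x_0$ is $m_t$-regular with flat $B_0$, put
$$\Delta_p=\operatorname{dist}\big(x_p,M_{0,p}^{-1}B_0\big),\qquad p\ge0.$$
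Let $I_p$ be the event that $x_0$ is $m_t$-regular and $\delta\le\Delta_p\le1$. Shifting the indices in the previous paragraph by $l$ gives
$$\mathbb P(I_p)\ge\delta q_t\qquad\text{for }n_t-n\le p\le2n_t-n.$$
But $\Delta_p\le\alpha\Delta_{p+1}$, so at most $1+\log\delta/\log\alpha$ of the $I_p$ can occur together. Consequently $n_tq_t$ is bounded in $t$. By (5.1), it is at least a positive multiple of $(3/2)^t$. This contradiction proves the theorem, with $C_j=C^*$. $\square$

## 6. Forecast Horizons

We now take $j=r-1$. We first turn Theorem 5.1 into a rate, and then pass from flats to arbitrary real hyperplanes.

**6.1 Lemma.** *As $Q\to\infty$, $a_{r-1}(\sqrt Q,Q)$ tends to zero faster than any power of $1/Q$.*

**Proof.** Put $C=C_{r-1}$ and $k_l=\lceil\sqrt Q\,\rceil(1+2\tau C\gamma)^l$. Consider the $l\ge0$ with $(2C+1)\gamma k_l+1\le Q$. Their number is of order $\log Q$. By (3.3), we have $c_1+\dots+c_{k_l}\le\gamma k_l$ for all of them, except with probability $O(e^{-\beta\sqrt Q}\log Q)$.

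When these bounds hold, the preimage of a $(\sqrt Q,Q)$-flat at $x_0$ is a $(2\gamma k_l,2C\gamma k_l+1)$-flat at $x_{k_l}$. So for each $l$, some point of $V_{k_l,k_{l+1}}$ has such a flat. These events are independent. By (3.4), each has probability at most $\sup_{m\ge\sqrt Q}a_{r-1}(m,Cm)$, which tends to zero. Multiplying the probabilities proves the lemma. $\square$

Given $\omega_1,\dots,\omega_n$, the map $M_{0,n}$ is determined by $x_n$. Let $\Pi_n$ be the number of different maps obtained as $x_n$ ranges over $V_u$. By Lemma 3.2(i), $\Pi_n\le e^{c_1+\dots+c_n}$. Typically it is far smaller.

**6.2 Lemma.** *$\Gamma=\sup_n\mathbb E\log\Pi_n$ is finite.*

**Proof.** The map $f_i$ has at most $e^{c_i}$ possible values. By (3.2) it has only one, unless a member of $\mathcal H(\omega_i)$ lies within $R\alpha^{n-i}$ of $x_i$. For large $n-i$, write $R\alpha^{n-i}=e^{-Q}$. The exceptional event requires that $c_i>\sqrt Q$ or that $x_i$ have a $(\sqrt Q,Q)$-flat. By Lemma 6.1, its probability is $O((1+n-i)^{-4})$. The Cauchy–Schwarz inequality gives
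$$\mathbb E\log\Pi_n\le\sum_{i=1}^n(\mathbb Ec_i^2)^{1/2}\,O\big((1+n-i)^{-2}\big)=O(1).\qquad\square$$

Let $\psi(\delta)=\sup_Y\mathbb P(\operatorname{dist}(x_0,Y)\le\delta)$, where $Y$ ranges over all real affine hyperplanes of $A$.

**6.3 Lemma.** *$\psi(\delta)\to0$ as $\delta\to0$.*

**Proof.** The hyperplanes within distance one of $V_u$ form a compact family. So it suffices to show that $\mathbb P(x_0\in Y)=0$ for each $Y$. Suppose this probability is $c>0$. By Lemma 6.2, there is $J$ with $\mathbb P(\Pi_n>J)\le c/2$ for all $n$.

By Lévy's zero-one law, $\mathbb P(x_0\in Y\mid\omega_1,\dots,\omega_n)\to1$ almost surely on $\{x_0\in Y\}$. So for each $\varepsilon>0$, some value of $(\omega_1,\dots,\omega_n)$ has $\Pi_n\le J$ and makes this conditional probability exceed $1-\varepsilon$. The point $x_n$ is independent of these blocks and has the law of $x_0$. That law therefore gives mass at least $1-\varepsilon$ to a union of at most $J$ hyperplanes, the possible preimages of $Y$.

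Discard those that miss $V_u$, let $\varepsilon\to0$, and pass to a convergent subsequence. We obtain finitely many hyperplanes whose union has mass one, and so contains $V_u$. This contradicts Lemma 3.1(i). $\square$

**6.4 Theorem.** *Suppose Assumptions 1 and 2 hold and $r\ge1$. There are $C<\infty$ and $\chi>0$ such that $\psi(\delta)\le C\delta^\chi$ for all $\delta>0$.*

**Proof.** Choose $\delta_0>0$ with $p=\psi(2\delta_0)<e^{-\Gamma}$, and choose $n$ with $R\alpha^n\le\delta_0$. Given a hyperplane $Y$, we define finite families of hyperplanes, starting from $\mathcal Y_0=\{Y\}$. To obtain $\mathcal Y_{l+1}$, discard the members of $\mathcal Y_l$ that are farther than $\delta_0$ from $V_{ln,(l+1)n}$. Then take the preimages of the remaining members under every value of $M_{ln,(l+1)n}$ that is possible given $\omega_{ln+1},\dots,\omega_{(l+1)n}$.

The family $\mathcal Y_l$ depends only on $\omega_1,\dots,\omega_{ln}$. Given these blocks, each member is kept with probability at most $p$. For $0<z<1$, Hölder's inequality gives
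$$\mathbb E\big[\,|\mathcal Y_{l+1}|^z\ \big|\ \omega_1,\dots,\omega_{ln}\big]\le\Big(p\,\big(\mathbb E\,\Pi_n^{z/(1-z)}\big)^{(1-z)/z}\Big)^z|\mathcal Y_l|^z.$$
The variable $\Pi_n$ has a finite moment of some positive order. So as $z\to0$, the expression in the outer parentheses tends to $p\exp(\mathbb E\log\Pi_n)<1$. Fixing a small $z$, we get $\lambda_0<1$, independent of $Y$, with
$$\mathbb P(\mathcal Y_l\ne\emptyset)\le\mathbb E|\mathcal Y_l|^z\le\lambda_0^l.$$

If $\mathcal Y_l$ is empty, the actual preimage $M_{0,in}^{-1}Y$ was discarded for some $i<l$. It is then farther than $\delta_0$ from $x_{in}$. By Lemma 3.2(iii),
$$\operatorname{dist}(x_0,Y)>\delta_0e^{-(c_1+\dots+c_{ln})}.$$
With (3.3), this gives $\psi(\delta_0e^{-\gamma ln})\le\lambda_0^l+e^{-\beta ln}$ for every $l$, which implies the theorem. $\square$

We can now describe a rule that finds a forecast horizon. It takes $u$, $A$, $R$ and $v^*$, which depend only on the problem class, as given.

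**STOPPING RULE**

**INITIALIZE:** Read $\theta$ in pieces of length $|u|$ until two pieces equal to $u$ have appeared. Let $w=w_0\omega_1$ be the word preceding the second of them. Set $n=|w|+|u|$.

**ITERATE:** Compute $y=T_{\theta_{|w|+1}\cdots\theta_n}v^*$.

**TERMINATE:** If every member of $\mathcal H(w)$ is farther than $R\alpha^{n-|w|}$ from $y$, stop and return the first policies of the branches of $w$ active at $y$. Otherwise increase $n$ by one and iterate.

**6.5 Theorem.** *Suppose Assumptions 1 and 2 hold. If the rule stops at $n$, then $N(\theta)\le n$ and the rule returns $\Omega_1(\theta)$. There are $C<\infty$ and $0<\lambda<1$ such that it has stopped by period $n$ with probability at least $1-C\lambda^n$. In particular,*
$$\mathbb P(N(\theta)>n)\le C\lambda^n\qquad\text{for all }n.$$

**Proof.** Suppose the rule stops at $n$. Every member of $\Phi^n(\theta)$ has the form $w\theta'$, where $v(\theta')$ lies in $V_u$ and within $R\alpha^{n-|w|}$ of $y\in V_u$. By (3.2), the same branches of $w$ are active at $v(\theta')$ and at $y$. Their first policies make up $\Omega_1(w\theta')$. This proves the first assertion.

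Let $0<\varepsilon<1/2$ and let $n$ be large. If $|w|\le\varepsilon n$ and the rule has not stopped by period $n$, then $x_1$ is within $2R\alpha^{n/2}$ of a member of $\mathcal H(w)$. This is impossible if $r=0$. If $r\ge1$, we use the independence of $x_1$ and $w$, Lemma 3.2(i) and Theorem 6.4. The probability of not having stopped is at most
$$\mathbb P(|w|>\varepsilon n)+e^{\kappa\varepsilon n}\,C\big(2R\alpha^{n/2}\big)^\chi,$$
with the second term absent when $r=0$. Both terms decay exponentially if $\varepsilon$ is small. $\square$

**6.6 Corollary.** *Suppose Assumptions 1 and 2 hold.*

*(i) Almost surely, every $\theta^{(n)}$ is well-posed and $N(\theta^{(n)})=O(\log n)$. Thus a rolling horizon procedure can generate an exactly optimal strategy while looking $O(\log n)$ periods ahead in period $n$.*

*(ii) If $\Phi$ contains an ill-posed forecast, the probability that $n$ is not a forecast horizon lies between $p_*^n$ and $C\lambda^n$, where $p_*=\min_{a\in F}\mathbb P(\theta_1=a)$.*

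**Proof.** Part (i) follows from Theorem 6.5 and the Borel–Cantelli lemma. For (ii), if $\phi$ is ill-posed, then $n$ is a forecast horizon for no member of $\Phi^n(\phi)$. $\square$

**6.7 Corollary.** *Suppose Assumption 1 holds and $|F|\ge2$. There are $C<\infty$ and $\lambda<1$ such that all but at most $C(\lambda|F|)^n$ of the $|F|^n$ forecasts of length $n$ determine $\Omega_1$. Give $\Phi$ the metric $|F|^{-k}$, where $k$ is the length of the longest common prefix, so that $\Phi$ has Hausdorff dimension one. Then the ill-posed forecasts have Hausdorff dimension less than one.*

**Proof.** Apply Theorem 6.5 to the uniform distribution on $F$. For each $n$, the ill-posed forecasts are covered by at most $C(\lambda|F|)^n$ sets of diameter $|F|^{-n}$. $\square$

**Remark.** We have not given a method for finding $u$ and $A$, or for computing $C$ and $\lambda$. Algebraicity enters through Lemma 3.2 and Theorem 4.2. We do not know whether Theorem 6.5 holds for all real data.

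## 7. Application to Asset Selling

In the asset selling model of CSSG, there is one asset and successive offers are independent. Their monotonicity argument relies on the next state having a law that depends on the decision but not on the current state. Theorem 6.5 has no such requirement.

Consider a seller who holds finitely many units. The state is the number of units left together with the current offer per unit, which lies in a finite set. The decision is how many units to sell. A period forecast specifies the holding costs and the law of the next offer. This law may depend in any way on the current offer and on the quantity sold, so offers may be serially correlated and sales may move the market.

**7.1 Theorem.** *Suppose this model has finitely many period forecasts, and that the offers, holding costs, transition probabilities and discount factor are rational. If the period forecasts are i.i.d. and each has positive probability, then the problem is almost surely well-posed. The number of periods of data needed to determine all optimal first sales, in all states, has an exponential tail.*

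**Proof.** Assumptions 1 and 2 hold, so Theorem 6.5 applies. $\square$
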